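\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\VMCAP}{VMCAP}
\DeclareMathOperator{\MINCL}{MINCL}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Calculating available space without subtraction: polynomial-size monotone circuits for minimum closure and gammoid rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a few small NUMA topologies, the number of virtual machines that still fit on a server has a known closed form. We study how far such expressions extend when both conditionals and subtraction are excluded. Our main result is that, for every fixed digraph, the minimum weight of a closed vertex set is computed exactly, on all real vertex weights, by a polynomial-size circuit with only $\min$, $\max$ and $+$ gates. Without $\max$ gates, size $2^{\Omega(n)}$ can be necessary. For every flavor whose placements are integer flows in a fixed network, we derive a subtraction-free straight-line program that computes the capacity up to any prescribed bound $2^h-1$. Its length is polynomial in the network size and linear in $h$. We also obtain monotone Boolean circuits for the rank thresholds of every transversal matroid and every gammoid, of size polynomial in the representing graph. In contrast, matching with edges as inputs is known to require exponential monotone circuits. Our circuits are produced by a randomized polynomial-time procedure that succeeds with high probability.
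\end{abstract}

\section{Introduction}

A multi-NUMA virtual machine (VM) occupies several nodes of a server, and its flavor restricts which nodes may be used together. The provider therefore cannot read the remaining capacity off the total amount of free resources. Gudkov, Ponomareva and Pospelov~\cite{gpp} denote this capacity by $\VMCAP(G,g,b)$. It is the largest number of copies of a graph $g$ that can be placed in a host graph $G$ when node $v$ may be used $b_v$ times. They derive formulas for seven pairs $(G,g)$. They ask whether formulas can be derived automatically, and they warn that the results might be very large.

Their most general formula concerns complete graphs. With the capacities sorted as $b^{(1)}\geqslant\dots\geqslant b^{(n)}$, it reads
\begin{equation}\label{eq:kn}
\VMCAP(K_n,K_k,b)=\min_{0\leqslant r<k}\left\lfloor\frac{b^{(r+1)}+\dots+b^{(n)}}{k-r}\right\rfloor .
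\end{equation}
Sorting can be done with $\min$ and $\max$, so every operation in (\ref{eq:kn}) is non-decreasing. Such an expression needs only unsigned integers. Moreover, replacing any intermediate value by a lower estimate can never overstate the capacity.

Symmetry is what keeps (\ref{eq:kn}) short. Suppose that each virtual node has its own set of eligible physical nodes. Then the direct analogue of (\ref{eq:kn}) has one term for each of exponentially many Hall inequalities. Flow algorithms avoid this enumeration, but they subtract whenever they undo an earlier assignment. Circuit complexity suggests that subtraction may be essential. Bipartite matching, given by its edges, requires monotone circuits of size $2^{n^{1/3-o(1)}}$~\cite{cgrss}.

We show that subtraction is unnecessary when the graph is fixed and the inputs are supplies at its vertices.
\begin{itemize}
\item The minimum-weight closure problem on a fixed digraph has exact $(\min,\max,+)$ circuits of polynomial size (Theorem~\ref{thm:closure}). The same follows for transshipment with fixed, polynomially bounded integer costs (Corollary~\ref{cor:transport}).
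\item Formula (\ref{eq:kn}) extends to every flavor whose placements are integer flows in a fixed network. The extension is a subtraction-free program whose length is polynomial in the network size and linear in the bit length of the answer (Theorem~\ref{thm:vmcap}).
\item Rank thresholds of transversal matroids and gammoids have monotone Boolean circuits of size polynomial in the representing graph. So do the subgraph density and arboricity thresholds (Theorem~\ref{thm:boolean}).
\end{itemize}
The $\max$ gates are essential in the first result, although the computed function is a minimum of linear forms (Appendix, Theorem~\ref{thm:lower}).

Throughout, an expression may name a subexpression and reuse it. The constructions use random choices once, when the expression is derived. With high probability the outcome is then correct on all inputs simultaneously. The polynomials are large, and we make no claim of practical speed.

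\section{Formal definition}

For a vector $p$ and a set $S$ we write $p(S)=\sum_{v\in S}p_v$. Digraphs have no loops.

\begin{definition}
A \emph{$(\min,\max,+)$ circuit} is a sequence of gates. Each gate applies $\min$, $\max$ or $+$ to two values, each of which is an input, the constant $0$, or an earlier gate. A \emph{subtraction-free program} may also use non-negative integer constants, multiplication by such a constant, and $\lfloor\,\cdot\,/c\rfloor$ for a constant integer $c\geqslant1$. Size is the number of operations.
\end{definition}

\begin{definition}
A vertex set of a digraph $D$ is \emph{closed} if no arc leaves it. For $p\in\mathbb R^{V(D)}$,
\[
\MINCL(D,p)=\min\{p(S): S\text{ is closed}\}.
\]
\end{definition}

The empty set is closed, so $\MINCL(D,p)\leqslant0$. The function is non-decreasing in each $p_v$.

\begin{definition}
A \emph{routed flavor} $F$ consists of a digraph $H$, a sink $t$, a set $V\subseteq V(H)\setminus\{t\}$ of physical nodes, and an integer $k\geqslant1$. Each arc $e$ has a per-VM limit $c_e\in\{0,\dots,k\}$ and a shared limit $d_e\in\mathbb Z_{\geqslant0}\cup\{\infty\}$.

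A \emph{placement} is a pair $(s,f)$ of non-negative integer vectors, indexed by $V$ and by the arcs, with $s(V)=k$ and $f\leqslant c$. At each vertex $u\ne t$, the outflow of $f$ minus its inflow must equal $s_u$, where $s_u=0$ outside $V$.

For $b\in\mathbb Z_{\geqslant0}^V$, $\VMCAP(F,b)$ is the largest number of placements, repetitions allowed, whose vectors $s$ sum to at most $b$ and whose vectors $f$ sum to at most $d$.
\end{definition}

Table~\ref{tab:flavors} gives examples. Its first two rows contain five of the seven cases of~\cite{gpp}, namely all those whose host is not the crossed cube. The flavor is fixed, and only $b$ is an input.

\begin{table}[ht]
\centering
\caption{Routed flavors. Unless stated otherwise, $c_e=1$ and $d_e=\infty$.}
\label{tab:flavors}
\begin{tabular}{p{0.43\columnwidth}p{0.46\columnwidth}}
\hline
Requirement & Network\\ \hline
$K_k$ in $K_n$ & Arcs $v\to t$.\\[2pt]
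$K_{j,j}$ in a complete bipartite host & Each node points to a hub for its part; each hub points to $t$ with $c=j$; $k=2j$.\\[2pt]
$k$ replicas on distinct nodes, replica $i$ within a set $V_i$ & Arcs $v\to v'$, arcs $v'\to i$ for $v\in V_i$, and arcs $i\to t$.\\[2pt]
$k$ replicas with limits on nested fault domains & The tree of domains, directed to $t$, with the limits as $c$.\\[2pt]
$K_2$ in any bipartite host $(L,R)$ whose capacities on $R$ are fixed & $V=L$, $k=1$; links directed to $R$; arcs $r\to t$ with $d=b_r$.\\ \hline
\end{tabular}
\end{table}

\section{$\MINCL(D,p)$}\label{sec:closure}

Let $D$ have vertex set $V$, with $n\geqslant1$ vertices and $m$ arcs. We first express $\MINCL$ through a minimum-cost flow. We then compute the relevant part of that flow by a monotone recurrence.

Add a root $o$ and, for each $v\in V$, the arcs $(v,o)$ and $(o,v)$. The arcs of $D$ are called \emph{inner}. The enlarged network has $\hat m=m+2n$ arcs. A \emph{flow} for $p$ is a vector $x\geqslant0$ on these arcs with
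\begin{equation}\label{eq:balance}
p_v+\sum_{e\text{ leaves }v}x_e-\sum_{e\text{ enters }v}x_e=0\qquad\forall v\in V.
\end{equation}
Think of $x_{(u,v)}$ as the amount that $u$ takes from $v$. We call $y_v=x_{(v,o)}$ the \emph{shortfall} and $z_v=x_{(o,v)}$ the \emph{leftover} at $v$.

Put $W=16\hat m$ and $M=2nW$. Draw $r_e$ independently and uniformly from $\{1,\dots,W\}$, and define the costs
\begin{equation}\label{eq:costs}
w_e=\begin{cases}
W+r_e,& e\text{ inner},\\
M+r_e,& e=(v,o),\\
r_e,& e=(o,v).
\end{cases}
\end{equation}
Flows always exist and the costs are positive, so a minimum-cost flow exists.

\begin{lemma}\label{lem:shortfall}
Every minimum-cost flow has $y(V)=-\MINCL(D,p)$.
\end{lemma}

\begin{proof}
Summing (\ref{eq:balance}) over a closed set $S$ gives
\begin{equation}\label{eq:cut}
p(S)+y(S)=\sum_{e\text{ enters }S}x_e\geqslant0 .
\end{equation}
Hence $y(V)\geqslant-\MINCL(D,p)$.

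Now let $S$ be the set of vertices reachable from a vertex with positive shortfall. Here a path may traverse any inner arc forwards, and any inner arc with positive flow backwards. Then $S$ is closed, $y(S)=y(V)$, and no inner arc entering $S$ carries flow.

Suppose that some vertex of $S$ has positive leftover. Take a simple path to it from a vertex with positive shortfall. Push a small amount along this path, and reduce that shortfall and that leftover by the same amount. The cost changes at a rate below $2W(n-1)-M<0$, which contradicts optimality. So the right side of (\ref{eq:cut}) vanishes for $S$, and $y(V)=-p(S)\leqslant-\MINCL(D,p)$.
\end{proof}

Call $p$ \emph{generic} if $p(S)\ne0$ for all nonempty $S\subseteq V$. The support of a vertex of the flow polyhedron has no undirected cycle. For generic $p$ it is a spanning tree of the enlarged network, since a component avoiding $o$ would have total weight zero. The flow on a tree arc equals $\pm p(S)$, where $S$ is the subtree below that arc.

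A spanning tree $T$ determines integer \emph{prices} $\pi$ by $\pi_o=0$ and $\pi_u-\pi_v=w_e$ for all $e=(u,v)\in T$. We say that $w$ is \emph{good} for a generic $p$ if some spanning tree $T$ supports a flow for $p$ and its prices satisfy
\begin{equation}\label{eq:strict}
\pi_u-\pi_v\leqslant w_e-1\qquad\forall e=(u,v)\notin T.
\end{equation}
By complementary slackness this flow has minimum cost. Whether $w$ is good depends on $p$ only through the signs of the sums $p(S)$.

\begin{lemma}\label{lem:isolation}
For each generic $p$, the costs $w$ are good with probability at least $15/16$.
\end{lemma}

\begin{proof}
Take an optimal vertex, with tree $T$ and prices $\pi$. All tree arcs carry positive flow. We can therefore push a small amount around the fundamental cycle of any arc $e=(u,v)\notin T$. This changes the cost at the integer rate $w_e-\pi_u+\pi_v$, which must be non-negative. So if (\ref{eq:strict}) fails at $e$, there are optimal flows both with $x_e=0$ and with $x_e>0$.

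Fix all costs other than $w_e$. Suppose a flow with $x_e=0$ is optimal for one value of $w_e$. Then no flow with $x_e>0$ is optimal for any larger value. Hence both kinds are optimal for at most one value of $w_e$. A union bound gives failure probability at most $\hat m/W=1/16$.
\end{proof}

We now define the recurrence. Each inner arc $(u,v)$ gives a \emph{forward dart} from $u$ to $v$ and a \emph{backward dart} from $v$ to $u$. These two darts are reverses of each other. Each arc $(v,o)$ gives one more backward dart $o_v$, from $o$ to $v$. The \emph{successors} of a dart $a$ with head $v$ are the darts of inner arcs that start at $v$, except the reverse of $a$.

For an integer $\lambda$ and a successor $a'$ on arc $e$, put
\[
\lambda[a']=\begin{cases}\lambda-w_e,&a'\text{ forward},\\ \lambda+w_e,&a'\text{ backward}.\end{cases}
\]
A pair $(a,\lambda)$ is \emph{admissible} if $a$ is forward and $-3W\leqslant\lambda\leqslant M$, or if $a$ is backward and $1\leqslant\lambda\leqslant M+3W$. An admissible pair is \emph{active} if the head $v$ of $a$ satisfies
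\[
-w_{(o,v)}\leqslant\lambda\leqslant w_{(v,o)} .
\]
An active pair has $-W\leqslant\lambda\leqslant M+W$, and inner costs lie between $W+1$ and $2W$. So all of its successor pairs $(a',\lambda[a'])$ are admissible.

Let $\varphi_a(\xi)=\max(0,\xi)$ if $a$ is forward, and $\varphi_a(\xi)=\min(0,\xi)$ if $a$ is backward. Set $Q_j(a,\lambda)=0$ if $j=0$ or if the pair is inactive. Otherwise set
\begin{equation}\label{eq:rec}
Q_j(a,\lambda)=\varphi_a\Bigl(p_v+\sum_{a'}Q_{j-1}\bigl(a',\lambda[a']\bigr)\Bigr),
\end{equation}
where $v$ is the head of $a$ and the sum runs over the successors of $a$. Informally, $Q_j(a,\lambda)$ estimates the net amount that $v$ can pass back along $a$ when its price is $\lambda$. The costs affect only the indices in (\ref{eq:rec}). The inputs $p$ meet only $\min$, $\max$ and $+$.

\begin{lemma}\label{lem:converge}
Let $p$ be generic and let $w$ be good for $p$. Put $\Lambda=M+4W$ and $J=n(\Lambda+1)$. Then
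\[
\sum_{v\in V}Q_J\bigl(o_v,w_{(v,o)}\bigr)=\MINCL(D,p).
\]
\end{lemma}

\begin{proof}
Let $T$, $x$ and $\pi$ be the tree, flow and prices that make $w$ good. For a dart $a$ on arc $e$, put $q(a)=x_e$ if $a$ is forward and $q(a)=-x_e$ if $a$ is backward. Then $\varphi_a(q(a))=q(a)$. If $a$ has head $v$, equation (\ref{eq:balance}) becomes
\begin{equation}\label{eq:local}
p_v+\sum_{a'}q(a')=q(a)-\tilde y_v+z_v,
\end{equation}
where $\tilde y_v=0$ if $a=o_v$, and $\tilde y_v=y_v$ otherwise.

The prices satisfy $-w_{(o,v)}\leqslant\pi_v\leqslant w_{(v,o)}$. The left inequality is tight if $z_v>0$, and the right one is tight if $y_v>0$. It follows that an inactive forward pair has $\lambda<\pi_v$, and an inactive backward pair has $\lambda>\pi_v$.

Call $\lambda-\pi_v$ the \emph{gap} of the pair $(a,\lambda)$. For admissible pairs its absolute value is at most $\Lambda$. By the definition of the prices and by (\ref{eq:strict}), passing to a successor has the following effect:
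\begin{itemize}
\item a tree dart keeps the gap;
\item a non-tree forward dart lowers it by at least $1$;
\item a non-tree backward dart raises it by at least $1$.
\end{itemize}

For a dart $a$ on an inner tree arc $e$, let $\hgt(a)$ be the number of vertices in the component of its head in $T-o-e$. Thus $1\leqslant\hgt(a)<n$. For every other dart put $\hgt(a)=n$. Define
\[
\tau(a,\lambda)=n\bigl(\Lambda-|\lambda-\pi_v|\bigr)+\hgt(a).
\]
Then $1\leqslant\tau\leqslant J$. The value of $\tau$ drops on passing to a tree successor, because the gap is kept and $\hgt$ drops. It also drops on passing to any successor whose gap is larger in absolute value.

We prove the following for all admissible pairs with $\tau(a,\lambda)\leqslant j$, by induction on $j$:
\begin{enumerate}
\item if $\lambda<\pi_v$, then $Q_j(a,\lambda)\leqslant q(a)$;
\item if $\lambda>\pi_v$, then $Q_j(a,\lambda)\geqslant q(a)$;
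\item if $\lambda=\pi_v$ and $a$ is a tree dart pointing away from $o$, then $Q_j(a,\lambda)=q(a)$.
\end{enumerate}
For $j=0$ there is nothing to prove.

\textbf{Case 1}: $\lambda<\pi_v$. If the pair is inactive, then $a$ is forward and $Q_j=0\leqslant q(a)$. Let the pair be active. Then $z_v=0$, since otherwise $\pi_v=-w_{(o,v)}\leqslant\lambda$.

A non-tree backward successor has $Q_{j-1}\leqslant0=q(a')$ by the form of $\varphi_{a'}$. Every other successor has a negative gap and a smaller $\tau$, so $Q_{j-1}\leqslant q(a')$ by induction. By (\ref{eq:local}), the argument of $\varphi_a$ in (\ref{eq:rec}) is at most $q(a)$. The claim follows because $\varphi_a$ is non-decreasing and fixes $q(a)$.

\textbf{Case 2}: $\lambda>\pi_v$. If the pair is inactive, then $a$ is backward and $Q_j=0\geqslant q(a)$. Let the pair be active. Then $y_v=0$, since otherwise $\pi_v=w_{(v,o)}\geqslant\lambda$.

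A non-tree forward successor has $Q_{j-1}\geqslant0=q(a')$. Every other successor has a positive gap and a smaller $\tau$, so $Q_{j-1}\geqslant q(a')$ by induction. By (\ref{eq:local}), the argument of $\varphi_a$ is at least $q(a)$, and the claim follows.

\textbf{Case 3}: $\lambda=\pi_v$, and $a$ is a tree dart pointing away from $o$. The pair is active. The dart $a$ joins $v$ to its parent, so no other tree arc joins $v$ to $o$. Hence $\tilde y_v=z_v=0$.

Tree successors point away from $o$ and have gap zero, so $Q_{j-1}=q(a')$ for them by induction. A non-tree forward successor has a negative gap. Statement 1 gives $Q_{j-1}\leqslant0$ for it, while the form of $\varphi_{a'}$ gives $Q_{j-1}\geqslant0$. Likewise, statement 2 gives $Q_{j-1}=0$ for a non-tree backward successor. So the argument of $\varphi_a$ equals $q(a)$. This completes the induction.

Finally, consider the admissible pair $(o_v,w_{(v,o)})$. If $(v,o)\in T$, statement 3 gives $Q_J=-y_v$. Otherwise $y_v=0$ and the gap is positive by (\ref{eq:strict}). Statement 2 then gives $Q_J\geqslant0$, and so $Q_J=0=-y_v$ because $o_v$ is backward. Summing over $v$ and applying Lemma~\ref{lem:shortfall} proves the lemma.
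\end{proof}

\begin{theorem}\label{thm:closure}
For every digraph $D$ with $n$ vertices and $m$ arcs, there is a $(\min,\max,+)$ circuit of size $O\bigl(n^5(n+m)^3\bigr)$ that outputs $\MINCL(D,p)$ for all $p\in\mathbb R^n$. A randomized polynomial-time algorithm constructs such a circuit with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
Draw $\ell=n^2+n+1$ independent cost vectors, and note that $\ell$ is odd. For each of them build the sum in Lemma~\ref{lem:converge}. Output the median of the $\ell$ results, computed by a sorting network with $O(\ell^2)$ gates.

Fix a generic $p$. By Lemma~\ref{lem:isolation}, the probability that more than half of the cost vectors are not good for $p$ is at most $2^\ell16^{-\ell/2}=2^{-\ell}$. This event depends only on the region containing $p$ in the arrangement of the $2^n-1$ hyperplanes $p(S)=0$. The number of regions is at most
\[
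\sum_{i=0}^n\binom{2^n-1}{i}\leqslant2^{n^2}.
\]
So with probability at least $1-2^{-n}$, a majority of the cost vectors is good for each generic $p$. The median then equals $\MINCL(D,p)$ at every generic point. Both functions are continuous and generic points are dense, so they agree everywhere.

It remains to count gates. For fixed $j$, $\lambda$ and $v$, the sums in (\ref{eq:rec}) are obtained from one list by omitting at most one term. Prefix and suffix sums give all of them with $O(1+\deg v)$ gates. There are $O(n^2\hat m)$ values of $j$ and $O(n\hat m)$ values of $\lambda$. Each cost vector therefore needs $O(n^3\hat m^3)$ gates.
\end{proof}

The proof of Lemma~\ref{lem:converge} used only three properties of $\varphi_a$: it is non-decreasing, it has the sign prescribed by the direction of $a$, and it fixes $q(a)$. Suppose $\sum_v|p_v|\leqslant B$ for some $B>0$. Then $|q(a)|\leqslant B$, so we may truncate every $\varphi_a$ to $[-B,B]$. The resulting \emph{truncated circuit} also uses the constants $\pm B$. It is correct on all such $p$, and each of its values has absolute value at most $\hat mB$.

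For a bipartite host $G$ with parts $L$ and $R$, direct all links from $R$ to $L$. Closed sets $S$ then correspond to vertex covers $(L\cap S)\cup(R\setminus S)$. The K\H{o}nig--Egerv\'ary theorem gives
\[
\VMCAP(G,K_2,b)=b(R)+\MINCL(D,p),
\]
where $p=b$ on $L$ and $p=-b$ on $R$. Thus negating the inputs on one side is the only subtraction needed for any bipartite host. Fixed costs can be included as well.

\begin{corollary}\label{cor:transport}
Fix a digraph $D$, non-negative integer arc costs $\gamma$, and a positive integer $P$. Let $\mathrm{cost}(p)$ be the minimum of $\sum_e\gamma_ex_e+P\sum_vy_v$ over flows for $p$, where $e$ ranges over inner arcs. Then $-\mathrm{cost}(p)$ has an exact $(\min,\max,+)$ circuit of size polynomial in $n$, $m$ and $P$.
\end{corollary}

\begin{proof}
By duality and total unimodularity, $-\mathrm{cost}(p)$ is the minimum of $\sum_v\pi_vp_v$ over integer vectors with $0\leqslant\pi_v\leqslant P$ and $\pi_u-\pi_v\leqslant\gamma_{(u,v)}$.

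Take vertices $(v,i)$ of weight $p_v$ for $1\leqslant i\leqslant P$. Add the arcs $(v,i)\to(v,i-1)$, and for each arc $(u,v)$ of $D$ the arcs $(u,i)\to(v,i-\gamma_{(u,v)})$, whenever the head exists. The closed sets are exactly the sets $\{(v,i):i\leqslant\pi_v\}$ for feasible $\pi$. Apply Theorem~\ref{thm:closure}.
\end{proof}

\section{$\VMCAP(F,b)$}

Let $F$ be a routed flavor whose network has $\sigma$ vertices and arcs in total. We first express the test ``$N$ VMs fit'' as a closure problem. We then remove the negative coefficients and search for $N$ without conditionals.

\begin{lemma}\label{lem:reduce}
There are a digraph $D$ with $O(\sigma)$ vertices and arcs, and integers $\alpha_u,\beta_u$, with the following property. For all $b$ and all integers $N\geqslant1$, put
\[
p_u=b_u+\alpha_uN+\beta_u,
\]
where $b_u=0$ outside $V$. Then $\MINCL(D,p)=0$ if $\VMCAP(F,b)\geqslant N$, and $\MINCL(D,p)<0$ otherwise.
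\end{lemma}

\begin{proof}
We claim that $N$ VMs fit exactly when there is an integer flow $(s,f)$ to $t$ with
\[
s(V)=kN,\qquad s\leqslant b,\qquad f\leqslant\min(Nc,d).
\]
Necessity follows by adding up the placements. For sufficiency, consider the flows $(s',f')$ of value $k$ that satisfy
\[
0\leqslant s'\leqslant s,\qquad\max\bigl(0,f-(N-1)c\bigr)\leqslant f'\leqslant\min(c,f).
\]
They form a flow polytope with integer bounds, and it contains $(s,f)/N$. Hence it contains an integer point, which is a placement. Removing this placement leaves a flow of value $k(N-1)$ bounded by $(N-1)c$, and we continue by induction.

Give each arc $e$ the capacity $Nc_e$. If $d_e$ is finite, subdivide $e$ and give the second half the capacity $d_e$. Call the resulting network $H'$ and its capacities $\kappa_e$. Each $\kappa_e$ is affine in $N$. By the max-flow min-cut theorem, $N$ VMs fit exactly when
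\begin{equation}\label{eq:mincut}
b(X)+\sum_{e\text{ enters }X}\kappa_e-kN\,[t\in X]\geqslant0
\end{equation}
for all $X\subseteq V(H')$. For $t\notin X$ this inequality holds trivially.

Let $D$ have one vertex for each vertex and each arc of $H'$. For every arc $e=(u,v)$ of $H'$, add the arcs $u\to e$ and $v\to e$. Set
\[
p_e=\kappa_e,\qquad p_u=b_u-\sum_{e\text{ leaves }u}\kappa_e-kN\,[u=t].
\]
Among closed sets that meet $V(H')$ in $X$, a cheapest one adds exactly the arcs incident with $X$. Its weight is the left side of (\ref{eq:mincut}). The empty set has weight zero, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:vmcap}
For every routed flavor $F$ and every integer $h\geqslant1$, there is a subtraction-free program of size $O(h\sigma^8)$ that outputs
\[
\min\bigl(\VMCAP(F,b),\,2^h-1\bigr)
\]
for all $b\in\mathbb Z_{\geqslant0}^V$. Its constants have bit length polynomial in $h$ and the encoding length of $F$. The program can be constructed in randomized polynomial time, with failure probability exponentially small in $\sigma$.
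\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:closure} to the digraph of Lemma~\ref{lem:reduce}, and write $N=U+1$ with $U\geqslant0$. We replace each value $\xi$ of the circuit by $\xi+K_\xi N$ for a positive integer constant $K_\xi$.

The inputs and the constant $0$ receive the offset $K_0=1+\max_u(|\alpha_u|+|\beta_u|)$. Then
\[
p_u+K_0N=b_u+(\alpha_u+K_0)U+(\alpha_u+\beta_u+K_0),
\]
and all coefficients on the right are non-negative. At a $+$ gate the offsets add. At a $\min$ or $\max$ gate, we first add a multiple of $N$ to the argument with the smaller offset, so that the two offsets agree. The common offset then passes through the gate.

This gives a subtraction-free program of size $O(\sigma^8)$ for
\[
\Phi(b,U)=\MINCL(D,p)+KN,
\]
where $K$ is a positive integer constant. The largest offset at most doubles at each gate, so $K$ has polynomial bit length. By Lemma~\ref{lem:reduce}, $\Phi=KN$ if $N$ VMs fit, and $\Phi<KN$ otherwise.

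Put $A_h=0$. For $i=h-1,\dots,0$ compute
\begin{equation}\label{eq:search}
\begin{aligned}
U_i&=2^{i+1}A_{i+1}+(2^i-1),\\
A_i&=\max\left(2A_{i+1},\left\lfloor\frac{\Phi(b,U_i)}{2^iK}\right\rfloor\right).
\end{aligned}
\end{equation}
Here $2^i-1$ is a constant, so (\ref{eq:search}) contains no subtraction.

Let $N^*=\min(\VMCAP(F,b),2^h-1)$, and assume that $A_{i+1}=\lfloor N^*/2^{i+1}\rfloor$. The number tested in step $i$ is $N=(2A_{i+1}+1)2^i$, which is below $2^h$. If $N\leqslant N^*$, the floor in (\ref{eq:search}) equals $2A_{i+1}+1$. Otherwise it is at most $2A_{i+1}$. In both cases $A_i=\lfloor N^*/2^i\rfloor$. By induction, $A_0=N^*$.
\end{proof}

If no node capacity exceeds $C$, then $h=\lceil\log_2(|V|C+1)\rceil$ makes the output equal to $\VMCAP(F,b)$. Any $h\geqslant 1$ will do when $C=0$.

\section{$\VMCAP(F,b)\geqslant1$ for $b\in\{0,1\}^V$}

For unit capacities we can ask for a \emph{monotone Boolean circuit}, which has only AND and OR gates.

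A \emph{gammoid} is given by a digraph, a ground set of vertices, and a set of target vertices. The rank of a subset $X$ of the ground set is the largest number of vertex-disjoint paths from $X$ to the targets. \emph{Transversal matroids} are the special case of a bipartite graph with parts $L$ and $R$. There the rank of $X\subseteq L$ is the size of a maximum matching between $X$ and $R$.

\begin{lemma}\label{lem:unary}
Suppose that each weight $p_v$ is an integer constant, or an integer constant plus one Boolean input. Let $B$ be a positive integer with $\sum_v|p_v|\leqslant B$ on all inputs. Then the test $\MINCL(D,p)\geqslant0$ has a monotone Boolean circuit of size polynomial in $n$, $m$ and $B$.
\end{lemma}

\begin{proof}
Use the truncated circuit of Section~\ref{sec:closure}. Each of its values $\xi$ is an integer with $|\xi|\leqslant\hat mB$. Represent $\xi$ by the bits $[\xi\geqslant i]$. Outside this range, the bits are constant. For an input $p_v$, each bit is a constant or a Boolean input.

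A $\min$ gate becomes a bitwise AND, and a $\max$ gate becomes a bitwise OR. For a $+$ gate use
\[
[\xi+\eta\geqslant i]=\bigvee_{|j|\leqslant\hat mB}[\xi\geqslant j]\wedge[\eta\geqslant i-j].
\]
Each gate is thus replaced by $O(\hat m^2B^2)$ Boolean gates.
\end{proof}

\begin{theorem}\label{thm:boolean}
For every integer $k\geqslant1$, the following functions have monotone Boolean circuits of polynomial size, with a polynomial that does not depend on $k$.
\begin{enumerate}
\item For any fixed gammoid, the test $\operatorname{rank}(X)\geqslant k$. The inputs are the indicator bits of $X$, and size is measured against the representing digraph.
\item For an $n$-vertex graph given by its edge bits, the test that some vertex set $Y$ spans more than $k|Y|$ edges.
\item For the same input, the test that the edges cannot be partitioned into $k$ forests.
\end{enumerate}
\end{theorem}

\begin{proof}
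We may assume that $k$ is at most the number of vertices, since otherwise each function is constant.

1) Split every vertex into an entry and an exit, joined by an arc. Let the original arcs run from exits to entries, and join the exit of each target to a sink $t$. Take the entries of the ground set as the physical nodes, with $c=1$ and $d=\infty$ on all arcs. This routed flavor has $\VMCAP(F,\mathbf 1_X)\geqslant1$ exactly when $\operatorname{rank}(X)\geqslant k$. Apply Lemma~\ref{lem:reduce} with $N=1$. The weights have total absolute value $O(\sigma)$, so Lemma~\ref{lem:unary} applies.

2) Let $D$ have a vertex of weight $k$ for each vertex of the graph. For each possible edge $e$ with input bit $g_e$, add a vertex of weight $-g_e=(1-g_e)-1$, with arcs to the two endpoints of $e$. The test holds exactly when $\MINCL(D,p)<0$. Lemma~\ref{lem:unary} computes its negation by a monotone circuit in the bits $1-g_e$. Exchanging AND with OR, and $0$ with $1$, gives a monotone circuit for the test in the bits $g_e$.

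3) By the theorem of Nash-Williams~\cite{nw}, no such partition exists exactly when some nonempty set $Y$ spans more than $k(|Y|-1)$ edges. Equivalently, there are a vertex $u$ and a set $Y$ that spans more than $k|Y\setminus\{u\}|$ edges. For each $u$, repeat construction 2 with the weight of $u$ changed to $0$, and take the OR of the results.
\end{proof}

\section{Related work}

Blair and Jeroslow~\cite{bj} showed that value functions of integer programs have closed forms built from extrema, non-negative combinations and rounding. Their theorem does not give polynomial size. When subtraction is allowed, Hertrich and Sering~\cite{hs} compute maximum flows by ReLU networks of polynomial size. Recent work~\cite{vef} gives polynomial $(\max,+,-)$ circuits for weighted matching and other efficiently solvable problems over integral polytopes. Those constructions do not yield monotone circuits.

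Monotonicity can be exponentially expensive. This holds for a polynomial-time function of Tardos~\cite{tardos}, even when arbitrary non-decreasing binary real gates are allowed~\cite{pudlak}. For bipartite matching with edge inputs, Razborov's superpolynomial bound~\cite{razborov} was raised to an exponential one by Cavalar et al.~\cite{cgrss}. Exponential bounds are also known for the full-rank test on column subsets of a suitable real matrix~\cite{cfmsy}. Theorem~\ref{thm:boolean} shows that neither phenomenon occurs in transversal matroids or gammoids. We know of no earlier polynomial bound for these classes.

Circuits with $+$ and only one of $\min$ and $\max$ model pure dynamic programming. Jukna and Seiwert~\cite{js} proved an exponential bound in this model for spanning trees, and Korhonen~\cite{korhonen} proved treewidth bounds for independent sets. Hertrich and Loho~\cite{hl} bound the size of monotone maxout networks through extension complexity. The argument in our appendix is an adaptation of the known rectangle method~\cite{bcms,korhonen}. We include it to show that Theorem~\ref{thm:closure} needs both kinds of gates.

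The closest algorithmic precursor is min-sum belief propagation. Bayati, Shah and Sharma~\cite{bss} proved its convergence for bipartite matching with a unique optimum. Gamarnik, Shah and Wei~\cite{gsw} did so for minimum-cost flow, and they enforced uniqueness by perturbing the costs at random. Recurrence (\ref{eq:rec}) is a version of their algorithm in conjugate variables: it stores an amount for each price instead of a cost for each amount. Lemma~\ref{lem:converge} is a direct convergence proof for this version. What is new here is that this representation is a monotone circuit in the supplies, exact on all real inputs after one choice of polynomially many cost vectors, together with the consequences drawn above.

Lemma~\ref{lem:isolation} follows the isolation argument of~\cite{mvv,gsw}. Fixing the random choices by a majority vote follows Adleman~\cite{adleman}, and Jukna~\cite{jukna} for real inputs. The relation between closures and cuts is due to Picard~\cite{picard}. The layering in Corollary~\ref{cor:transport} is standard~\cite{ishikawa}, and the decomposition in Lemma~\ref{lem:reduce} is that of Baum and Trotter~\cite{bt}.

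\section{Conclusion}

Minimum closure on a fixed digraph can be computed exactly by polynomially many minima, maxima and additions. As a result, the capacity of every routed flavor, up to any prescribed bound, has a short subtraction-free program that can be derived automatically. Transversal matroids and gammoids have polynomial monotone complexity.

Three questions remain open here. First, we have no deterministic construction of polynomial size. Second, our programs do not cover general non-bipartite hosts, and for $g=K_2$ on an arbitrary bipartite host they require one side to be fixed or negated. We do not determine whether that restriction is necessary. Third, the program of Theorem~\ref{thm:vmcap} grows with the bit length of the answer, whereas (\ref{eq:kn}) does not.

\section{Appendix}

\subsection{Circuits without $\max$ gates}

\begin{theorem}\label{thm:lower}
For infinitely many $n$ there is a digraph $D$ with $n$ vertices and $3n/2$ arcs such that every circuit with only $\min$ and $+$ gates that outputs $\MINCL(D,p)$ for all $p\in\mathbb R^n$ has size $2^{\Omega(n)}$.
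\end{theorem}

\begin{proof}
Take a family of cubic bipartite expanders with parts $L$ and $R$, and direct all edges from $R$ to $L$. For some fixed $\varepsilon>0$, every set of between $n/3$ and $2n/3$ vertices is crossed by at least $\varepsilon n$ edges. Delete all gates that have no path to the output.

Each value in the circuit \emph{produces} a set of non-negative integer vectors. An input produces its unit vector, and the constant $0$ produces the zero vector. A $\min$ gate takes the union of its arguments' sets, and a $+$ gate takes their Minkowski sum. The value is the minimum inner product of $p$ with a produced vector.

The output set therefore has the same convex hull as the indicator vectors of the closed sets. These indicators are the vertices of the hull and its only integer points. So the output produces exactly these indicators.

Let $\var(\xi)$ be the set of inputs with a path to the value $\xi$. The two arguments of a $+$ gate have disjoint sets $\var$, since otherwise the output would produce a vector with an entry above $1$. At the output, $\var$ contains all $n$ vertices.

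Fix a derivation of a closed set and walk down from the output. At a $\min$ gate follow the argument used by the derivation. At a $+$ gate follow the argument with the larger set $\var$. Stop at the first wire, from a gate $\eta$ to its argument $\xi$, with $|\var(\xi)|\leqslant2n/3$.

Choose a set $Y$, depending only on this wire, with $n/3\leqslant|Y|\leqslant2n/3$. If $\eta$ is a $+$ gate, take $Y=\var(\xi)$. If $\eta$ is a $\min$ gate, take $Y$ between $\var(\xi)$ and $\var(\eta)$.

A \emph{context} of the wire is obtained from a path from the output through this wire, by adding one produced vector from the other argument of each $+$ gate on the path. Contexts vanish on $Y$, and vectors produced by $\xi$ vanish outside $Y$. The sum of any context and any vector produced by $\xi$ is produced at the output.

These sums form a family $\mathcal R$ of closed sets whose parts inside and outside $Y$ can be combined freely. Every closed set lies in one such family, and a circuit with $s$ gates gives at most $2s$ families.

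Let $(r,v)$ be an arc with exactly one end in $Y$. Either no member of $\mathcal R$ contains $r$, or every member contains $v$. Otherwise two members could be combined into a set that contains $r$ but not $v$.

Now select each vertex independently with probability $1/2$. Let $S$ consist of the selected vertices and all their out-neighbours, so that $S$ is closed. The condition imposed by a crossing arc $(r,v)$ fails for $S$ with probability at least $1/16$. It depends only on the choices at $v$ and its three neighbours. Since degrees are bounded, we can pick $\Omega(n)$ crossing arcs for which these four-vertex sets are disjoint. Hence
\[
\Pr[S\in\mathcal R]\leqslant(15/16)^{\Omega(n)} .
\]
The families cover all closed sets, so $s=2^{\Omega(n)}$.
\end{proof}

\end{document}
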